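# On the Optimal Error of One-Round Distributed k-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed $k$-PCA, the rows of a matrix with $d$ columns are split among $m$ machines. Each machine sends one message, about the size of $t$ vectors, to a server. The server must output a rank-$k$ projection whose squared Frobenius error is within a factor $1+\epsilon$ of optimal. We determine the best possible $\epsilon$ for protocols with shared randomness, when $k\le t\le cd$ and the partition is either random or balanced (no machine holds much more than its share of the residual). Up to logarithmic factors, it is
$$\frac{k}{mt}+\frac{k}{\sqrt{mtd}}.$$
No eigenvalue gap or distributional assumption is needed. This improves the bound $\widetilde O(k/(t\sqrt m))$ obtained from covariance sketching. The total communication is $\widetilde O(mkd+kd/\epsilon+k^2/\epsilon^2)$ words, so the cost of accuracy is shared among the machines. If the protocol is deterministic (on balanced inputs), or if the partition is unrestricted, we show that messages of $td$ bits force error $\Omega(k/t)$ for every $m\ge2$.

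## 1 Introduction

Given points $x_1,x_2,\ldots\in\mathbb R^d$, Principal Component Analysis (PCA) finds the $k$-dimensional subspace that minimizes the sum of squared distances to the points. It is spanned by the top eigenvectors of $A=\sum_i x_ix_i^T$. When the points are stored on many machines, the simplest protocols have each machine send a single summary to a server. We ask how accurate such a protocol can be.

Two lines of work address this question. The first assumes i.i.d. data. Garber et al. [9] and Fan et al. [7] average local eigenvectors or projections, and Bhaskara and Wijewardena [3] average local rank-$k$ approximations. These methods send $O(k)$ vectors per machine, and their variance decreases with $m$. Their guarantees need an eigenvalue gap, and enough samples on each machine to resolve it.

The second line allows arbitrary data. Sending the top $t$ scaled local singular vectors, or a Frequent Directions sketch, gives relative error $O(k/t)$ for $t\ge 2k$ [8, 10, 14]. Huang et al. [12] improved this to $\widetilde O(k/(t\sqrt m))$ by sampling local singular vectors, after the machines learn their total residual mass. With several rounds, $O(mkd)+m\cdot\mathrm{poly}(k/\epsilon)$ words suffice [4] (see also [13]), and [12] obtains $\widetilde O(mkd+\sqrt m\,(k/\epsilon)\min\{d,k/\epsilon^2\})$.

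### 1.1 Problem setup and motivation

For a symmetric matrix $Z$, let $\lambda_i(Z)$ be its $i$th largest eigenvalue, and let $\mathrm{tail}_k(Z)=\sum_{i>k}\lambda_i(Z)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\lambda_i=\lambda_i(A)$ and $\Delta_i=\lambda_i-\lambda_{i+1}$. The letters $c,C$ denote positive absolute constants. Throughout, $m\ge2$ and $1\le k\le d/2$.

**The model.** Machine $j$ holds some of the rows, with moment matrix $A_j$, so that $A=\sum_jA_j$. The machines and the server share randomness. Each machine sends one message, and the server outputs a rank-$k$ orthogonal projection $\widehat\Pi$. Its *excess* is
$$\mathrm{exc}(\widehat\Pi)=\mathrm{Tr}\big(A(I-\widehat\Pi)\big)-\mathrm{tail}_k(A).$$
A protocol has *error* $\epsilon$ if $\mathrm{exc}(\widehat\Pi)\le\epsilon\,\mathrm{tail}_k(A)$ with probability at least $0.99$.

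We always have $\sum_j\mathrm{tail}_k(A_j)\le\mathrm{tail}_k(A)$. An input is *$\beta$-balanced* if $\mathrm{tail}_k(A_j)\le\beta\,\mathrm{tail}_k(A)/m$ for every $j$. In a *random partition*, the matrix is arbitrary and each row goes to an independent, uniformly random machine.

**Motivation.** The authors of [3] set sketching methods aside because their error is fixed by the size of the sketch, however many machines take part. Averaging does benefit from more machines, but under a gap assumption. What can $m$ summaries of $O(k)$ vectors achieve together when nothing is assumed about the spectrum?

### 1.2 Our contributions

Theorem 1 and Corollary 2 give a protocol for random or $O(1)$-balanced partitions. With $\widetilde O(td)$ words per machine, where $t\ge k$, its error is
$$\widetilde O\Big(\frac{k}{mt}+\frac{k}{\sqrt{mtd}}\Big).$$
Up to logarithms, this improves on [12] by a factor $\min\{\sqrt m,\sqrt{d/t}\}$. The result covers i.i.d. samples from any distribution, with error measured on the pooled sample. It also covers arbitrary partitions, with the same total communication, if the machines are told the total residual mass. The same messages give estimates of all eigenvalues, and hence the location of any large gap.

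Theorem 8 gives a matching lower bound, in bits, for $k\le t\le cd$. It holds for both random and balanced partitions. Theorem 11 shows that more machines do not help if the protocol is deterministic on balanced inputs, or must handle all partitions.

*Remark.* For error $\epsilon$, the total communication is $\widetilde O(mkd+kd/\epsilon+k^2/\epsilon^2)$ words. Thus $\widetilde O(k)$ vectors per machine suffice once $m\ge1/\epsilon$ and $d\ge k/\epsilon$. Up to logarithms, this total is also at most the multi-round bound of [12] whenever $k/(\epsilon\sqrt m)\le d\le\sqrt m\,k/\epsilon^2$. Our bounds concern worst-case matrices. For i.i.d. data with a gap and many samples per machine, averaging can be more accurate.

**Related techniques.** We use the local summary of [3, 14], and we sample from a residual as in [6, 12]. Quantization for low-rank approximation goes back to [1], compressing each sample independently appears in [2], and our one-bit estimator is standard (see [16]). The analysis uses a head–tail split as in [5] and an excess-risk identity as in [17]. The lower bound selects hidden rows by means of a few extra rows, an idea of Woodruff [20]. What is new is the use of many precisions at once, analyzed in a norm adapted to each eigenvalue scale, and the instance showing that the second error term is necessary.

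## 2 Low-rank approximation via sampling at many precisions

A fixed number of bits can describe many vectors coarsely or a few vectors finely. We will see that eigenvalues of size $\mu$ call for about $\mathrm{tail}_k(A)/\mu$ bits per vector. A machine cannot know which $\mu$ matters, so it uses every precision and the server chooses.

The *$p$-bit code* of a unit vector $u$ consists of the signs of $\langle g_1,u\rangle,\ldots,\langle g_p,u\rangle$, where the $g_l\sim N(0,I_d)$ are fresh shared random vectors. It is decoded as
$$\widehat u=\frac{\sqrt{\pi/2}}{p}\sum_{l=1}^p\mathrm{sign}(\langle g_l,u\rangle)\,g_l .$$
For integers $t\ge1$ and $\kappa\ge0$, and a large constant $C_0$, put
$$M=mtd,\qquad \ell=\log_2(2M),\qquad \epsilon_0=C_0\Big(\frac{k\ell^3}{mt}+\frac{k\ell}{\sqrt{mtd}}\Big).$$

---

**Algorithm 1** Multi-precision sampling (parameters $\kappa,t$, with $\epsilon_0\le1$)

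**Local:** Write $A_j=H_j+B_j$, where $H_j$ is the best rank-$\kappa$ approximation. Send $H_j$ (as $\kappa$ scaled eigenvectors) and $T_j=\mathrm{Tr}(B_j)$. If $T_j>0$, then for each power of two $p<2d$, repeat the following $r_p=\lceil td/p\rceil$ times, independently. Draw $u$ from an orthonormal eigenbasis of $B_j$, with probability proportional to its eigenvalue, and send two independent $p$-bit codes of $u$.

**Server:**

1. Let $H=\sum_jH_j$ and $T=\mathrm{tail}_k(H)+m\max_jT_j$. If $T=0$, then $A=H$; answer exactly.
2. For each $p$, use the decoded pairs $(\widehat u,\widehat u')$ to form
$$\widehat A_p=H+\sum_j\frac{T_j}{r_p}\sum_{\text{pairs from }j}\frac{\widehat u\,\widehat u'^T+\widehat u'\,\widehat u^T}{2}.$$
3. Let $\tau=\epsilon_0T/k$. The *scales* are those of $\tau,2\tau,4\tau,\ldots$ that are at most $T/k$. For a scale $\mu$, let $p(\mu)$ be the least power of two that is at least $\min\{d,3T/\mu\}$, and write $\widehat A(\mu)=\widehat A_{p(\mu)}$. For real $y$, let $\mu(y)$ be the largest scale not exceeding $\max\{\tau,y/2\}$.
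4. Compute the pilot values $y_i=\lambda_i(\widehat A(\tau))$ and $\bar y=\frac1k\sum_{i=k+1}^{2k}y_i$.
5. Output $\widehat\lambda_i=\lambda_i(\widehat A(\mu(y_i)))$ for each $i$, and the projection $\widehat\Pi$ onto the top $k$ eigenvectors of $\widehat A(\mu(\bar y))$.

---

Each message consists of $\kappa d+1$ real numbers and $O(td\log d)$ bits.

### 2.1 Guarantees for the subspace and the eigenvalues

**Theorem 1.** *Suppose $\epsilon_0\le1$. For every input, with probability at least $0.999$,*
$$\mathrm{exc}(\widehat\Pi)\le\epsilon_0T\qquad\text{and}\qquad|\widehat\lambda_i-\lambda_i|\le\epsilon_0\Big(\lambda_i+\frac Tk\Big)\ \text{ for all } i\le d.$$

Projecting onto the top $k$ eigenvectors of $H$ costs at most $\mathrm{tail}_k(H)+\sum_jT_j$. Also $H\preceq A$. Therefore
$$\mathrm{tail}_k(A)\le T\le\mathrm{tail}_k(A)+m\max_jT_j. \tag{1}$$

**Corollary 2.** *Suppose $\epsilon_0$ is at most a small constant. Error $O(\epsilon_0)$ is achieved in each of the following settings.*

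1. *The input is $O(1)$-balanced, and $\kappa=k$.*
2. *The partition is random, or every machine has $n\ge1$ i.i.d. samples from one arbitrary distribution. Here $\kappa=k+O(\log m)$.*
3. *The partition is arbitrary, $\kappa=k$, and the machines know a number $S$ with $\sum_jT_j\le S=O(\mathrm{tail}_k(A))$. Here the bound on message size holds on average over the machines.*

*In each setting, error $\epsilon\le 1$ costs $\widetilde O(mkd+kd/\epsilon+k^2/\epsilon^2)$ words in total.*

*Proof.* The first part follows from (1).

For the second, let $L=\lceil C\log m\rceil$. Call a row *heavy* if its squared distance from the optimal subspace exceeds $\mathrm{tail}_k(A)/(mL)$. There are at most $mL$ heavy rows. By Chernoff bounds, except with probability $2me^{-L/3}\le0.001$, every machine gets at most $2L$ heavy rows, and the squared distances of its other rows sum to at most $2\,\mathrm{tail}_k(A)/m$. Adding its heavy rows to the optimal subspace shows that $\mathrm{tail}_{k+2L}(A_j)\le2\,\mathrm{tail}_k(A)/m$. Now use (1). For i.i.d. data, condition on the pooled sample. The same Chernoff bounds hold for sampling without replacement [11].

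For the third, assume $S>0$, since otherwise $A=H$. Machine $j$ sends $H_j$ once and divides $B_j$ equally among $\max\{1,\lceil mT_j/S\rceil\}$ simulated machines. This gives between $m$ and $2m$ machines, each with residual trace at most $S/m$. Theorem 1 applies, because its proof uses only that the $H_j$ and $B_j$ are positive semidefinite.

The last statement follows by taking the least $t$ with $\epsilon_0\le c\epsilon$. $\square$

**Corollary 3.** *On the event of Theorem 1, $\widehat\lambda_i-\widehat\lambda_{i+1}$ is within $2\epsilon_0(\lambda_i+T/k)$ of $\Delta_i$ for all $i<d$. If $\Delta_k>0$ and $\Pi$ is the optimal projection, then $\|\widehat\Pi-\Pi\|_F^2\le2\epsilon_0T/\Delta_k$.*

The first claim is immediate, and the second follows from identity (4) below.

*Remark (rounding).* Rounding the transmitted reals to relative accuracy $\zeta\le1$ amounts to running the algorithm on a matrix $A'$ with $\|A'-A\|_*\le3\zeta\,\mathrm{Tr}(A)$. The excess is then at most $2\epsilon_0T+O(\zeta)\mathrm{Tr}(A)$. Our lower bounds hold even when the excess is measured against $\mathrm{Tr}(A)$, so they apply to this rounded guarantee too.

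## 3 Analysis: proof of Theorem 1

**Outline of the argument.** We do not try to approximate $A$ to within $\tau$ in operator norm. At scale $\mu$, that accuracy is needed only among eigenvectors whose eigenvalues are comparable to $\mu$, and there are $O(T/\mu)$ of them. Their coupling to much smaller eigenvalues matters only to second order, so it can have error $\sqrt{\tau\mu}$. We first show that $\widehat A(\mu)$ has errors of this shape, and then that such errors are harmless.

Fix an orthonormal eigenbasis $v_1,\ldots,v_d$ of $A$, a scale $\mu$, and $p=p(\mu)$. Let $P$ project onto the first $\min\{p,d\}$ eigenvectors, and let $Q=I-P$. Since $k\mu\le T$,
$$k\le p\le\min\{2d,\,6T/\mu\}. \tag{2}$$
If $Q\ne0$, then $p\ge3T/\mu\ge k+2T/\mu$. By (1) this gives
$$\|AQ\|=\lambda_{p+1}\le\frac{\mathrm{tail}_k(A)}{p-k}\le\frac\mu2. \tag{3}$$
Define
$$\bar A=A+\mu I,\qquad \Lambda_\mu=\frac\tau\mu P\bar AP+\mu Q .$$

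### 3.1 Analyzing the noise

**Theorem 4.** *With probability at least $0.999$, every scale $\mu$ satisfies*
$$\big\|\Lambda_\mu^{-1/2}(\widehat A(\mu)-A)\Lambda_\mu^{-1/2}\big\|\le\tfrac1{40}.$$

We begin with the moments of one code.

**Lemma 5.** *Let $u$ be a unit vector, $F$ a matrix, and $s=\|F\|^2+2\|F\|_F^2/p$. Then*
$$\mathbb E\widehat u=u,\qquad\mathbb E\,\widehat u\widehat u^T\preceq uu^T+\tfrac2pI,\qquad\mathbb E\|F\widehat u\|^2\le s.$$
*Moreover, $(\mathbb E\|F\widehat u\|^q)^{1/q}\le C\sqrt{qs}$ for all $q\ge2$.*

*Proof.* The vector $\widehat u$ is an average of $p$ independent vectors with mean $u$ and second moment matrix $\frac\pi2I$. This gives the first three claims. Next, $\widehat u=\alpha u+\sqrt{\pi/(2p)}\,g$, where $\alpha$ is the average of the numbers $\sqrt{\pi/2}\,|\langle g_l,u\rangle|$ and $g$ is a standard Gaussian vector on $u^\perp$. The $L_q$ norms of $\alpha$ and $\|Fg\|$ are at most $C\sqrt q$ and $C\sqrt q\,\|F\|_F$. $\square$

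We also use an inequality of Tropp [18]. Let $S_a$ be independent centered $d\times d$ matrices, and let $v=\max\{\|\sum_a\mathbb ES_aS_a^T\|,\|\sum_a\mathbb ES_a^TS_a\|\}$. Then
$$\Big(\mathbb E\Big\|\sum_aS_a\Big\|^2\Big)^{1/2}\le C\sqrt{v\log(2d)}+C\log(2d)\Big(\mathbb E\max_a\|S_a\|^2\Big)^{1/2}.$$

*Proof of Theorem 4.* Fix $\mu$ and put $F=\Lambda_\mu^{-1/2}$ and $B=\sum_jB_j$. Index the samples at precision $p$ by $a$. There are at most $M$ of them. A sample from machine $j$ has weight $w_a=T_j/r_p\le w:=Tp/M$. By construction,
$$\sum_aw_a\,\mathbb Eu_au_a^T=B,\qquad \sum_aw_a\le T.$$
Let $Z_a=w_aF\widehat u_a\widehat u_a'^TF$ and $S_a=Z_a-\mathbb EZ_a$. The two codes are independent given $u_a$, so $F(\widehat A(\mu)-A)F$ is the symmetric part of $\sum_aS_a$.

By (2), (3) and $\mu\ge\tau$,
$$\|F\|^2\le\frac1\tau,\qquad\|FBF\|\le\|FAF\|\le\frac\mu\tau\le\frac{6T}{p\tau},\qquad s\le\frac3\tau+\frac{2\,\mathrm{rank}(Q)}{p\mu}.$$
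Since $p\mu\ge3T$ when $Q\neq0$, we have $s\le3/\tau+d/T$. Since $p\le2d$, we also have $ws\le8Td/(M\tau)$.

Lemma 5 gives
$$\mathbb ES_aS_a^T\preceq\mathbb EZ_aZ_a^T\preceq w_a^2\,s\,F\big(\mathbb Eu_au_a^T+\tfrac2pI\big)F,$$
and the same bound holds for $\mathbb ES_a^TS_a$. Hence
$$v\le ws\Big(\|FBF\|+\frac{2T}{p\tau}\Big)\le\frac{Tp}M\Big(\frac3\tau+\frac dT\Big)\frac{8T}{p\tau}=\frac{24T^2}{M\tau^2}+\frac{8Td}{M\tau}.$$
By the last claim of Lemma 5, the $L_q$ norm of $\|S_a\|$ is at most $Cqws$. Taking $q=2\ell$ and bounding a maximum by a sum,
$$\Big(\mathbb E\max_a\|S_a\|^2\Big)^{1/2}\le CM^{1/q}q\,ws\le\frac{C\ell\,Td}{M\tau}.$$

Now substitute $\tau=C_0T(\ell^3d/M+\ell/\sqrt M)$ into Tropp's inequality. We get $\mathbb E\|\sum_aS_a\|^2\le C/(C_0\ell)$. There are at most $\ell$ scales, so Markov's inequality and a union bound finish the proof when $C_0$ is large. $\square$

### 3.2 Analyzing the perturbation

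From now on we work on the event of Theorem 4. The rest of the argument is deterministic.

**Lemma 6.** *If $\mu\le\max\{\tau,\lambda_i\}$, then $|\lambda_i(\widehat A(\mu))-\lambda_i|\le\frac{\tau}{40}(1+\lambda_i/\mu)$.*

*Proof.* We have $A-\Lambda_\mu/40\preceq\widehat A(\mu)\preceq A+\Lambda_\mu/40$. If $\mu=\tau$, the claim follows from $\Lambda_\tau\preceq A+\tau I$.

Otherwise $\mu\le\lambda_i$, so $i\le p$ by (3). On the range of $P$, the two bounding matrices have eigenvalues $f_\pm(\lambda_l)$, where $f_\pm(x)=x\pm\frac\tau{40}(1+x/\mu)$ are increasing functions. On the range of $Q$, the upper one has eigenvalues at most $\mu/2+\mu/40<\lambda_i$. Hence $f_-(\lambda_i)\le\lambda_i(\widehat A(\mu))\le f_+(\lambda_i)$. $\square$

Let $\bar\lambda=\frac1k\sum_{i=k+1}^{2k}\lambda_i$.

**Lemma 7.** *Suppose $\bar\lambda\le5\mu$ and $\mu\le\lambda_{k+1}+\tau$. Then the projection $\widehat\Pi$ onto the top $k$ eigenvectors of $\widehat A(\mu)$ has excess at most $k\tau$.*

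*Proof.* Let $\Pi$ project onto $v_1,\ldots,v_k$. Write $\Gamma=\widehat\Pi-\Pi$, $X=\mathrm{exc}(\widehat\Pi)$, $\theta=\lambda_{k+1}$ and $\pi_i=\|\widehat\Pi v_i\|^2$. Since $\sum_i\pi_i=k$,
$$X=\sum_{i\le k}(\lambda_i-\theta)(1-\pi_i)+\sum_{i>k}(\theta-\lambda_i)\pi_i, \tag{4}$$
and every term is nonnegative. By the choice of $\widehat\Pi$ we have $\langle\widehat A(\mu),\Gamma\rangle\ge0$. Thus
$$X\le\langle\widehat A(\mu)-A,\Gamma\rangle\le\tfrac1{40}\|\Lambda_\mu^{1/2}\Gamma\Lambda_\mu^{1/2}\|_*.$$
Splitting into blocks according to $P$ and $Q$,
$$40X\le\frac\tau\mu\|\bar A^{1/2}\Gamma\bar A^{1/2}\|_*+2\sqrt\tau\,\|\bar A^{1/2}P\Gamma Q\|_*+\mu\|Q\Gamma Q\|_*. \tag{5}$$
We bound these terms in reverse order. Note that $\Pi Q=0$.

*Third term.* Let $z=\|Q\Gamma Q\|_*=\sum_{i>p}\pi_i\le k$. By (3), (4) and $\mu\le\theta+\tau$,
$$X+k\tau\ge(\theta+\tau-\mu/2)z\ge(\theta+\tau)z/2.$$
So both $\mu z$ and $\theta z$ are at most $2(X+k\tau)$.

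*Second term.* For $i\le\min\{p,d\}$, let $b_i=\|Q\widehat\Pi v_i\|^2=\|Q(I-\widehat\Pi)v_i\|^2$. Then $b_i\le1-\pi_i$ and $\sum_ib_i\le z$. Therefore
$$\|\bar A^{1/2}P\Gamma Q\|_F^2=\sum_i(\lambda_i+\mu)b_i\le\sum_{i\le k}(\lambda_i-\theta)(1-\pi_i)+(\theta+\mu)z\le5(X+k\tau).$$
This matrix has rank at most $k$. So the second term is at most $2\sqrt{5k\tau(X+k\tau)}\le5(X+k\tau)$.

*First term.* Let $R=\bar A^{1/2}\Pi(I-\widehat\Pi)$ and $U=(I-\Pi)\bar A^{1/2}$. The $k$ largest squared singular values of $U$ sum to $k(\bar\lambda+\mu)\le6k\mu$. Also,
$$\|R\|_F^2=\sum_{i\le k}(\lambda_i+\mu)(1-\pi_i)\le X+\sum_{i>k}\lambda_i\pi_i+k\mu\le X+6k\mu.$$
Splitting according to $\Pi$ and $I-\Pi$ gives
$$\bar A^{1/2}\Gamma\bar A^{1/2}=-RR^T-RU-U^TR^T+U^T\widehat\Pi U.$$
Both $R$ and $\widehat\Pi$ have rank at most $k$, so $\|RU\|_*\le\|R\|_F\sqrt{6k\mu}$ and $\|U^T\widehat\Pi U\|_*\le6k\mu$. The nuclear norm of the sum is thus at most $(\|R\|_F+\sqrt{6k\mu})^2\le2X+24k\mu$. As $\tau\le\mu$, the first term is at most $2X+24k\tau$.

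Altogether (5) gives $40X\le9X+31k\tau$, that is, $X\le k\tau$. $\square$

It remains to check that the server picks suitable scales.

*Proof of Theorem 1.* Suppose $x\ge0$ and $|y-x|\le(x+\tau)/40$. We claim that $\mu=\mu(y)$ satisfies
$$\mu\le\max\{\tau,x\},\qquad\min\{x,T/k\}\le5\mu. \tag{6}$$
If $\mu>\tau$, then $2\mu\le y\le x+(x+\mu)/40$, so $\mu\le x$. If $\mu$ is the largest scale, then $T/k<2\mu$. If it is not, then $y<4\mu$, which gives $x\le5\mu$. This proves the claim.

By Lemma 6 at scale $\tau$, the claim applies to $(x,y)=(\lambda_i,y_i)$. By averaging, it also applies to $(\bar\lambda,\bar y)$.

For the first pair, (6) and Lemma 6 give
$$|\widehat\lambda_i-\lambda_i|\le\frac\tau{40}\Big(6+\frac{5k\lambda_i}T\Big)\le\epsilon_0\Big(\lambda_i+\frac Tk\Big).$$
For the second, $\bar\lambda\le\min\{\lambda_{k+1},T/k\}$, so (6) gives the hypotheses of Lemma 7. Hence $\mathrm{exc}(\widehat\Pi)\le k\tau=\epsilon_0T$. $\square$

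## 4 Lower bounds

We now show that both terms in the error are necessary. Messages may have variable length, provided they are prefix-free.

**Theorem 8.** *There is a constant $c>0$ such that the following holds for $m\ge2$ and $k\le t\le cd$. Suppose a one-round protocol sends at most $mtd$ bits in total, and achieves $\mathrm{exc}(\widehat\Pi)\le\epsilon\,\mathrm{Tr}(A)$ with probability at least $0.99$, either for every matrix under a random partition or for every $16$-balanced input. Then*
$$\epsilon\ge c\Big(\frac k{mt}+\frac k{\sqrt{mtd}}\Big).$$
*This holds even if $\mathrm{tail}_k(A)$ is known in advance up to a constant factor.*

Since $\mathrm{tail}_k(A)\le\mathrm{Tr}(A)$, the same bound holds for relative error.

**The instance.** Let $d'=\lfloor d/2\rfloor$ and $M=mtd$. We choose a multiple $D\le d'$ of $k$ and an integer $h$ as follows.

- **Case (a).** If $k\lceil200M/(kd')\rceil\le d'$, let $D$ be this number and let $h=1$. Here $D=O(mt)$ and $mt=O(d)$.
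- **Case (b).** Otherwise let $D=k\lfloor d'/k\rfloor\ge d'/2$ and $h=\lceil200M/(Dd')\rceil$. The number inside the ceiling exceeds $1$, so $h=O(mt/d)$ and $d=O(mt)$.

For small $c$, both cases satisfy
$$Dhd'\ge200M,\qquad h\le\frac m2,\qquad D\ge2k,\qquad\frac1{D\sqrt h}=\Omega\Big(\frac1{mt}+\frac1{\sqrt{mtd}}\Big). \tag{7}$$

Take orthogonal coordinate subspaces $\mathcal E=\mathrm{span}(e_1,\ldots,e_D)$ and $\mathcal F$, with $\dim\mathcal F=d'$. Let $\gamma$ be a small constant, fixed below. There are three kinds of rows.

- *Data rows.* These are $e_i+\gamma g_{ia}$ for $i\le D$ and $a\le h$. The vectors $g_{ia}\in\mathcal F$ have independent uniform entries $\pm1/\sqrt{d'}$.
- *Query rows.* Split $[D]$ into $k$ equal groups, and pick an independent uniform index $J_s$ in group $s$. The $s$th query row is $h^{1/4}e_{J_s}$.
- *Padding, in case (b) only.* These are fixed rows with moment matrix $(h+\sqrt h-\gamma^2hD/d')P_{\mathcal F}$.

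Let $P_J$ project onto the queried coordinates, and define
$$G=h^{-1/2}\sum_{i,a}e_ig_{ia}^T,\qquad G_J=P_JG,\qquad N=\sum_{i,a}g_{ia}g_{ia}^T,\qquad N'=N-\frac{hD}{d'}P_{\mathcal F}.$$
In the two cases,
$$A=P_{\mathcal E}+P_J+\gamma(G+G^T)+\gamma^2N, \tag{8a}$$
$$A=hP_{\mathcal E}+\sqrt h\,P_J+(h+\sqrt h)P_{\mathcal F}+\gamma\sqrt h\,(G+G^T)+\gamma^2N'. \tag{8b}$$
The padding lifts $\mathcal F$ to the level of the queried coordinates. Then $G_J$ affects the optimum to first order, which produces the second term of the bound.

We use a standard fact [19, Theorem 4.6.1]. If $Z$ is $n_1\times n_2$ with independent centered entries of variance $1$ and bounded sub-Gaussian norm, then $\|Z^TZ-n_1I\|\le C(\sqrt{n_1n_2}+n_2)$ with probability at least $0.999$. Apply this to the nonzero blocks of $\sqrt{d'}G^T$ and $\sqrt{d'}G_J^T$, and to the matrix with rows $\sqrt{d'}g_{ia}$. As $k\le cd$, there is an absolute constant $K\ge1$ such that, with probability at least $0.99$,
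$$\|G\|\le K,\qquad\sigma_k(G_J)\ge0.99,\qquad\|N'\|\le K\sqrt h. \tag{9}$$
We set $\gamma=1/(300K^2)$.

The first lemma says that a good projection reveals $G_J$.

**Lemma 9.** *Let $G=P_{\mathcal E}GP_{\mathcal F}$ satisfy $\|G\|\le K$. Suppose that either*

- *$h=1$ and $A$ has the form (8a), with $0\preceq N\preceq K^2P_{\mathcal F}$ and $\|G_J\|_F^2\ge0.95k$, or*
- *$A$ has the form (8b), with $\|N'\|\le K\sqrt h$ and $\|G_J\|_*\ge0.99k$.*

*If $\mathrm{exc}(\widehat\Pi)\le0.01\gamma^2k\sqrt h$, then $W=P_J\widehat\Pi P_{\mathcal F}$ is nonzero and $\langle G_J,W\rangle\ge0.9\sqrt k\,\|W\|_F$.*

*Proof.* The unqueried part $G'=G-G_J$ satisfies
$$\gamma(G'+G'^T)\preceq(P_{\mathcal E}-P_J)+\gamma^2K^2P_{\mathcal F}.$$

In the first case this gives $A-2I\preceq\gamma(G_J+G_J^T)-1.98P_{\mathcal F}$. Since $\mathrm{Tr}(P_{\mathcal F}\widehat\Pi)\ge\|W\|_F^2$,
$$\mathrm{Tr}(A\widehat\Pi)-2k\le2\gamma\langle G_J,W\rangle-1.98\|W\|_F^2.$$
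The compression of $A-2I$ to the range of $P_J+P_{\mathcal F}$ dominates $\gamma(G_J+G_J^T)-2P_{\mathcal F}$. The top $k$ eigenvalues of the latter are $\sqrt{1+\gamma^2\sigma_s^2}-1\ge0.49\gamma^2\sigma_s^2$, where $\sigma_s=\sigma_s(G_J)$. The bound on the excess therefore forces
$$2\gamma\langle G_J,W\rangle\ge0.45\gamma^2k+1.98\|W\|_F^2.$$
The claim follows from the AM–GM inequality.

In the second case, $A-(h+\sqrt h)I\preceq\sqrt h\,\big(\gamma(G_J+G_J^T)+2\gamma^2K^2I\big)$. Testing $A$ on the top $k$ eigenvectors of $G_J+G_J^T$ gives
$$\sum_{i\le k}\lambda_i\ge k(h+\sqrt h)+\sqrt h\,\big(\gamma\|G_J\|_*-\gamma^2Kk\big).$$
Hence
$$\mathrm{exc}(\widehat\Pi)\ge\gamma\sqrt h\,\big(\|G_J\|_*-2\langle G_J,W\rangle-3\gamma K^2k\big),$$
and so $2\langle G_J,W\rangle\ge0.97k$. Finally, $W=P_J(\widehat\Pi-I/2)P_{\mathcal F}$ has norm at most $1/2$ and rank at most $k$. Thus $\|W\|_F\le\sqrt k/2$, and the claim follows. $\square$

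The second lemma says that short messages cannot reveal $G_J$. Call data row $(i,a)$ *exposed* if its machine also holds another data row with index $i$, or the query row of the group containing $i$.

**Lemma 10.** *Suppose the assignment of rows to machines is independent of $J$ and the $g_{ia}$, and the expected number of exposed rows is at most $Dh/2$. Let $\mathcal G$ consist of the assignment, all random coins, $J$ and the messages. Then*
$$\mathbb E\big\|\mathbb E[G_J\mid\mathcal G]\big\|_F^2\le0.51k.$$

*Proof.* Fix the assignment and the coins. Let $Y_j$ be the message of machine $j$, and let $f_{ij}$ be the sum of the vectors $g_{ia}$ with index $i$ that it holds. For each value of $J$, put
$$\phi_{ij}(J)=\mathbb E\big[\,\|\mathbb E[f_{ij}\mid Y_j,J]\|^2\ \big|\ J\big].$$
Given $J$, the machines have independent inputs and each $f_{ij}$ is centered. So the cross terms between machines vanish, and the quantity to be bounded is the expectation of
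$$\frac1h\sum_{s\le k}\sum_{j\le m}\phi_{J_s,j}(J).$$

Consider first the pairs $(i,j)$ whose rows are exposed. Here $\phi_{ij}\le\mathbb E\|f_{ij}\|^2$, which is the number of those rows. Each index is queried with probability $k/D$. These pairs therefore contribute at most $\frac1h\cdot\frac kD\cdot\frac{Dh}2=k/2$ in expectation.

In every other nonempty pair, $f_{ij}$ is a single vector $g_{ia}$, and machine $j$ does not hold the query row of the group $s$ containing $i$. So $\phi_{ij}(J)$ does not depend on $J_s$, and
$$\mathbb E\big[\mathbf 1\{J_s=i\}\,\phi_{ij}(J)\big]=\frac kD\,\mathbb E\phi_{ij}(J).$$
For independent uniform signs $\xi_l$ and any discrete $Y$, Pinsker's inequality gives
$$\sum_l\mathbb E\big(\mathbb E[\xi_l\mid Y]\big)^2\le2\sum_l\mathsf I(\xi_l;Y)\le2\,\mathsf H(Y),$$
with information and entropy measured in bits. The entropies of the messages sum to at most $M$. So the sum of $\phi_{ij}(J)$ over these pairs is at most $2M/d'$. By (7), they contribute at most $2Mk/(Dhd')\le0.01k$. $\square$

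*Proof of Theorem 8.* We have $\mathrm{Tr}(A)\le7Dh$. The compression of $A$ to $\mathcal E$ is at least $hI$, so $\mathrm{tail}_k(A)\ge(D-k)h\ge Dh/2$. Thus the tail is known in advance up to a constant factor.

Under a random partition, a data row is exposed with probability at most $h/m\le1/2$.

For the balanced version, deal the data rows cyclically in lexicographic order, split the padding matrix equally, and give all query rows to machine $m$. Only the data rows on machine $m$ are exposed, and there are at most $Dh/m$ of them. Since $Dh\ge m$, each machine has trace at most $8Dh/m$ apart from the $k$ query rows. So the input is $16$-balanced. Lemma 10 therefore applies in both versions.

Let $\rho=\langle G_J,W\rangle/\|W\|_F$, with $\rho=0$ if $W=0$. As $W$ is determined by $\mathcal G$, Lemma 10 gives $\mathbb E\rho\le\sqrt{0.51k}<0.72\sqrt k$.

Suppose that $7\epsilon Dh\le0.01\gamma^2k\sqrt h$. With probability at least $0.98$, the protocol succeeds and (9) holds. Lemma 9 then gives $\rho\ge0.9\sqrt k$ (in case (a), $N=G^TG$). We always have $|\rho|\le\|G_J\|_F$, and $\mathbb E\|G_J\|_F^2=k$. By Cauchy–Schwarz,
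$$\mathbb E\rho\ge\big(0.9\cdot0.98-\sqrt{0.02}\big)\sqrt k>0.74\sqrt k,$$
a contradiction. Hence $\epsilon=\Omega(k/(D\sqrt h))$, and (7) completes the proof. $\square$

**Randomness and balance are both needed.** Without either one, the classical $O(k/t)$ bound is optimal up to the word length.

**Theorem 11.** *Let $m\ge2$ and $k\le t\le cd$, and let each machine send $td$ bits. Suppose the protocol achieves $\mathrm{exc}(\widehat\Pi)\le\epsilon\,\mathrm{Tr}(A)$ either (i) with probability at least $0.99$ for every input and partition, or (ii) deterministically for every $16$-balanced input. Then $\epsilon=\Omega(k/t)$.*

*Proof.* For (i), leave all but two machines empty and apply Theorem 8 with $m=2$.

For (ii), let $D$ be a multiple of $k$ in $[Ct,2Ct]$, for a large constant $C$. For small $c$ we have $D\le d'$. Each machine $j<m$ holds the rows $e_i+\gamma G^{(j)}_i$ for $i\le D$. Here $G^{(j)}_i\in\mathcal F$ is the $i$th row of a $D\times d'$ matrix with entries $\pm1/\sqrt{d'}$ and norm at most $K$. Machine $m$ holds the rows $\sqrt{m-1}\,e_i$ for $i$ in a $k$-element set $J$.

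This input is $16$-balanced, because each local tail is at most $2D$ and $\mathrm{tail}_k(A)\ge(m-1)(D-k)$. The matrix $A/(m-1)$ has the form (8a) and trace at most $3D$, where $G$ is the average of the $G^{(j)}$ and $0\preceq N\preceq K^2P_{\mathcal F}$.

At least half of all such sign matrices have norm at most $K$. So each machine $j<m$ sends one fixed message on a set $\mathcal C_j$ of admissible matrices of density at least $2^{-td-1}$. Let $Z$ be a uniformly random matrix with entries $\pm1/\sqrt{d'}$, and let $\delta_j$ be its expected Hamming distance from $\mathcal C_j$. The bounded differences inequality [15] gives $2^{-td-1}\le\exp(-2\delta_j^2/(Dd'))$. For large $C$, the expected squared Frobenius distance $4\delta_j/d'$ is therefore at most $10^{-4}D$.

Let $G^\pm$ be the average over $j$ of the points of $\mathcal C_j$ nearest to $\pm Z$. By convexity and averaging, there are $Z$ and $J$ with
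$$\|G_J^+-Z_J\|_F^2+\|G_J^-+Z_J\|_F^2\le2\cdot10^{-4}k.$$
Then $\|G^\pm_J\|_F^2\ge0.95k$ and $\|G_J^++G_J^-\|_F\le0.03\sqrt k$.

The two inputs produce the same messages, and hence the same $W$. If $3\epsilon D\le0.01\gamma^2k$, Lemma 9 gives $W\ne0$ and $\langle G_J^++G_J^-,W\rangle\ge1.8\sqrt k\,\|W\|_F$, which is impossible. So $\epsilon=\Omega(k/D)=\Omega(k/t)$. $\square$

## References

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.

[2] M. Azizyan, A. Krishnamurthy and A. Singh. Extreme compressive sampling for covariance estimation. *IEEE Trans. Inf. Theory*, 2018.

[3] A. Bhaskara and M. Wijewardena. On distributed averaging for stochastic k-PCA. *NeurIPS*, 2019.

[4] C. Boutsidis, D. Woodruff and P. Zhong. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.

[5] M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.

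[6] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[7] J. Fan, D. Wang, K. Wang and Z. Zhu. Distributed estimation of principal eigenspaces. *Ann. Statist.*, 2019.

[8] D. Feldman, M. Schmidt and C. Sohler. Turning big data into tiny data. *SODA*, 2013.

[9] D. Garber, O. Shamir and N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.

[10] M. Ghashami, E. Liberty, J. Phillips and D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[12] Z. Huang, X. Lin, W. Zhang and Y. Zhang. Communication-efficient distributed covariance sketch, with application to distributed PCA. *JMLR*, 2021.

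[13] R. Kannan, S. Vempala and D. Woodruff. Principal component analysis and higher correlations for distributed data. *COLT*, 2014.

[14] Y. Liang, M.-F. Balcan, V. Kanchanapally and D. Woodruff. Improved distributed principal component analysis. *NIPS*, 2014.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[16] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inf. Theory*, 2013.

[17] M. Reiss and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.*, 2020.

[18] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] D. Woodruff. Low rank approximation lower bounds in row-update streams. *NIPS*, 2014.
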